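\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ang}[1]{\langle #1\rangle}

\title{A short convergence proof for cutting planes\\ in nonlinear binary optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bui, Lin and Loxton proved that a cutting plane method for nonconvex binary optimization converges finitely, that an optimality cut of depth greater than $\sqrt N$ removes at least $\sum_{q\le N}\binom nq$ binary points, and that at most $2^{n-N}$ such cuts occur. We derive all three statements from one inequality, without induction or recurrences. The proof also covers feasibility cuts. A small variation improves $2^{n-N}$ to $b\,2^{n-bN}$ for every positive integer $b$ with $b^2N\le n$.
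\end{abstract}

\section{Introduction}

The subject of this note is the binary program
\begin{equation}\tag{NP}\label{NP}
\max\ f(x)\quad\text{s.t.}\quad x\in K\cap\{0,1\}^n,\qquad g_j(x)\le0,\quad j=1,\ldots,m,
\end{equation}
where $K\subset\R^n$ is a bounded polyhedron and $f,g_j:\R^n\to\R$ are differentiable. No convexity is assumed of these functions.

The idea of replacing a nonlinear function by a growing list of tangent planes goes back to Cheney and Goldstein \cite{CG} and Kelley \cite{Kelley}. For convex problems with integer variables it underlies \emph{outer approximation} \cite{DG,FL} and the \emph{extended cutting plane method} \cite{WP}; see \cite{BD} for a recent development. Outer approximation terminates because integer assignments cannot keep recurring, but Hijazi, Bonami and Ouorou \cite{HBO} showed that it can take exponentially many iterations.

In 2022, Bui, Lin and Loxton \cite{BLL} replaced convexity by a weaker hypothesis (Condition~\ref{con} below) and made the analysis quantitative. Let $M$ be the optimal value of \eqref{NP}. At a feasible iterate $x^k$, put $\delta_k=(M-f(x^k))/\norm{\nabla f(x^k)}$, with $\delta_k=0$ if the gradient vanishes. Their main convergence result \cite[Theorems 1--3]{BLL} has three parts:
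\begin{enumerate}
\item the method finds an optimal solution in finitely many steps;
\item if $\delta_k>\sqrt N$, the cut at $x^k$ removes at least $\sum_{q=0}^N\binom nq$ binary points;
\item at most $2^{n-N}$ feasible iterates have $\delta_k>\sqrt N$.
\end{enumerate}
Each part has its own proof in \cite{BLL}. The first treats feasible and infeasible repetitions separately. The second sets up a two-parameter recurrence on opposite facets of the cube and solves it by induction and Pascal's rule. The third needs another induction over facets.

We prove all three together. Every cut confines the later iterates to a half space, and a deep cut therefore forbids any later iterate to share its first $n-N$ coordinates with $x^k$. There are $2^{n-N}$ such prefixes, and the case $N=0$ yields termination. The recurrence and both inductions disappear, and the only tool left is the Cauchy--Schwarz inequality. The saving is mainly in the second and third parts, since the original proof of the first is already short.

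The ingredients are familiar. For optimality cuts, the half space appears in \cite[Proposition 3]{BLL}; we rederive it in one line. Writing objective and constraint cuts in a common form is customary for the ellipsoid method \cite{BGT}. Deleting $N$ coordinates is the textbook proof of the Singleton bound for codes \cite{Joshi,Singleton}, and stopping at a repeated point is the argument of \cite{DG,FL,BLL}. Our contribution is to combine these into one proof and to extract the stronger bound of Theorem~\ref{blocks}, which we have not seen elsewhere. Numbering and comparisons refer to the preprint \cite{BLL}; we have not been able to consult the later journal article \cite{BLL25}.

Section~\ref{method} describes the algorithm. Section~\ref{conv} gives the proof, the stronger bound, and the dual stopping condition of \cite{BLL}. Section~\ref{example} contains an example that limits any further improvement. No result of \cite{BLL} is used.

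\section{Basic methodology}\label{method}

Write
\[
X:=K\cap\{0,1\}^n,\qquad C:=\{x\in X:\ g_j(x)\le0,\ j=1,\ldots,m\},\qquad M:=\max_{x\in C}f(x),
\]
where $C$ is assumed nonempty. Let $h_\varphi(x,y):=\varphi(y)+\ang{\nabla\varphi(y),x-y}$, and let $J(y)$ be the set of indices $j$ that maximize $g_j(y)$. To a set $A\subset X$ we attach the linear binary program
\begin{equation}\tag{$\mathrm{LP}_A$}
\begin{aligned}
\max\quad&\theta\\
\text{s.t.}\quad&\theta\le h_f(x,y),&& y\in A\cap C,\\
&h_{g_j}(x,y)\le0,&& y\in A\setminus C,\ j\in J(y),\\
&x\in X,\ \theta\in\R.
\end{aligned}
\end{equation}
The two families of inequalities are the \emph{optimality cuts} and the \emph{feasibility cuts}. The following hypothesis and algorithm are those of \cite{BLL}, with tolerance zero.

\begin{condition}\label{con}
The optimal value of $(\mathrm{LP}_X)$ is $M$.
\end{condition}

\begin{algo}\label{alg}
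Choose $x^0\in C$. For $l=1,2,\ldots$:
\begin{enumerate}
\item let $(x^l,\theta^l)$ be any optimal solution of $(\mathrm{LP}_A)$ for $A=\{x^0,\ldots,x^{l-1}\}$;
\item set $\mathrm{LB}_l:=\max\{f(x^k):\ 0\le k\le l,\ x^k\in C\}$;
\item if $\theta^l\le\mathrm{LB}_l$, stop and return a feasible iterate of value $\mathrm{LB}_l$.
\end{enumerate}
\end{algo}

The problem in the first step is a relaxation of $(\mathrm{LP}_X)$, and the cut at $x^0$ bounds $\theta$ from above on the finite set $X$. Under Condition~\ref{con} it therefore has an optimal solution, and
\begin{equation}\label{ub}
\theta^l\ge M.
\end{equation}

\section{Convergence results}\label{conv}

\subsection{Convergence rate}

To handle both kinds of cut at once, put
\[
(v_k,c_k):=\begin{cases}
\bigl(\nabla f(x^k),\ M-f(x^k)\bigr)&\text{if }x^k\in C,\\
\bigl(-\nabla g_j(x^k),\ g_j(x^k)\bigr)&\text{otherwise, for one fixed }j\in J(x^k).
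\end{cases}
\]
Call iteration $k\ge0$ \emph{$N$-deep} if $c_k>\sqrt N\,\norm{v_k}$. This includes every feasible iteration with $\delta_k>\sqrt N$, so the next theorem contains Theorems 1--3 of \cite{BLL}.

\begin{theorem}\label{main}
Assume Condition~\ref{con}, and let $N\in\{0,\ldots,n\}$.
\begin{enumerate}
\item[(i)] If iteration $k$ is $N$-deep, its cut excludes from all later iterations the $\sum_{q=0}^N\binom nq$ binary points that differ from $x^k$ in at most $N$ coordinates.
\item[(ii)] At most $2^{n-N}$ iterations are $N$-deep.
\item[(iii)] Algorithm~\ref{alg} stops by iteration $|X|$ and returns an optimal solution of \eqref{NP}.
\end{enumerate}
\end{theorem}

\begin{proof}
For $l>k$, the pair $(x^l,\theta^l)$ satisfies the cut at $x^k$. By \eqref{ub}, the point $x=x^l$ therefore satisfies
\begin{equation}\label{key}
c_k\le\ang{v_k,x-x^k}.
\end{equation}

If a binary point $x$ differs from $x^k$ in at most $N$ coordinates, the right side is at most $\sqrt N\,\norm{v_k}$ by Cauchy--Schwarz. So \eqref{key} fails at $x$ when $k$ is $N$-deep. There are $\binom nq$ ways to change exactly $q$ coordinates, which proves (i).

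In particular, an $N$-deep iterate shares its first $n-N$ coordinates with no later iterate. These coordinates can be filled in $2^{n-N}$ ways, which proves (ii).

Every iterate that does not solve \eqref{NP} has $c_k>0$, so it is $0$-deep and is never repeated. Hence a repeated point $x^l=x^k$, $k<l$, is optimal. Its cut then gives $\theta^l\le f(x^l)\le\mathrm{LB}_l$, and the algorithm stops. As $x^0,\ldots,x^{|X|}$ cannot all be distinct, it stops by iteration $|X|$. Whenever it stops, $M\le\theta^l\le\mathrm{LB}_l\le M$, which proves (iii).
\end{proof}

\begin{remark}
As in the discussion preceding \cite[Theorem 1]{BLL}, the solution delivered is the best feasible iterate. The proof shows that the last iterate is optimal if it is a repetition. Otherwise it need not be: for $f(x)=-\norm x^2$ on $C=X=\{0,1\}^2$, one complete run is $(1,1),(0,0),(1,0)$. Also, the pseudocode in \cite{BLL} leaves $f(x^0)$ out of $\mathrm{LB}_l$, while the text there includes it. The proof above is valid under both conventions.
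\end{remark}

The proof of (ii) deletes the same coordinates at every iteration. More can be deleted if we choose them where $v_k$ is small. The case $b=1$ of the following result is Theorem~\ref{main}(ii).

\begin{theorem}\label{blocks}
Assume Condition~\ref{con}, and let $b,N$ be positive integers with $b^2N\le n$. Then at most $b\,2^{n-bN}$ iterations are $N$-deep.
\end{theorem}

\begin{proof}
Fix $b$ disjoint blocks of $bN$ coordinates each. Assign to each $N$-deep iteration $k$ a block $I$ on which the restriction of $v_k$ has least norm. This norm is at most $\norm{v_k}/\sqrt b$. If a binary point $x$ agrees with $x^k$ outside $I$, then
\[
\ang{v_k,x-x^k}\le\frac{\norm{v_k}}{\sqrt b}\,\sqrt{bN}<c_k .
\]
By \eqref{key}, no later iterate agrees with $x^k$ outside $I$. Each block is thus assigned at most $2^{n-bN}$ times.
\end{proof}

\begin{remark}
The choice $b=\lfloor\sqrt{n/N}\rfloor$ gives at most $\sqrt{n/N}\;2^{\,n+N-\sqrt{nN}}$ deep iterations. Pairwise distances, which are all that the count in \cite{BLL} uses, cannot give this: for $N=1$, the $2^{n-1}$ vectors of even weight are more than distance $1$ apart. Inequality \eqref{key} says more, as it separates $x^k$ from the convex hull of the later iterates. Read backwards, the deep iterates form a \emph{convexly separated} sequence in the sense of Artstein, Milman, Szarek and Tomczak-Jaegermann \cite{AMST}.
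\end{remark}

\subsection{Dual conditions for convergence}

For completeness we include the remaining theorem of \cite{BLL} on Algorithm~\ref{alg}, namely \cite[Theorem 4]{BLL}. The estimate is theirs. Applying it directly to the cut avoids their appeal to finite convergence. Let
$\mathcal N_X(y):=\{w\in\R^n:\ \ang{w,x-y}\le0\text{ for all }x\in X\}$,
and let $M_2$ be the largest value of $f$ on $C$ below $M$, or $-\infty$ if there is none.

\begin{theorem}
Assume Condition~\ref{con}. Let $x^k\in C$, and let $\rho$ be the distance from $\nabla f(x^k)$ to $\mathcal N_X(x^k)$. If $\rho<(M-M_2)/\sqrt n$, then $x^k$ solves \eqref{NP}. If $\rho=0$, then Algorithm~\ref{alg} stops by iteration $k+1$.
\end{theorem}

\begin{proof}
For $x\in X$ and $w\in\mathcal N_X(x^k)$,
\[
\ang{v_k,x-x^k}\le\ang{v_k-w,x-x^k}\le\sqrt n\,\norm{v_k-w}.
\]
The cut at $x^k$ therefore forces $\theta\le f(x^k)+\rho\sqrt n$. In $(\mathrm{LP}_X)$ this gives $M\le f(x^k)+\rho\sqrt n$, so the first hypothesis implies $f(x^k)>M_2$, that is, $f(x^k)=M$. If $\rho=0$ and iteration $k+1$ is reached, it gives $\theta^{k+1}\le f(x^k)\le\mathrm{LB}_{k+1}$.
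\end{proof}

\section{Example: optimization over a binary code}\label{example}

We finish by showing that the term $bN$ in Theorem~\ref{blocks} can be improved by at most a logarithmic factor. The example combines the quadratic behind the worst case in \cite{HBO} with Gilbert's construction of codes \cite{Gilbert}.

Let $n=b^2N$ with $b\ge2$, $N\ge1$, and put $t:=bN=\sqrt{nN}$. Take an inclusion-maximal set $S\subset\{0,1\}^n$ that contains $\one=(1,\ldots,1)$ and whose points differ pairwise in more than $t$ coordinates. By maximality, the Hamming balls of radius $t$ around $S$ cover the cube. Each has
$\sum_{q\le t}\binom nq\le b^t(1+1/b)^n\le(eb)^t$
points, so $|S|\ge2^n(eb)^{-t}$.

Let $K=\operatorname{conv}S$, with no nonlinear constraints, so that $C=X=S$. Define
\[
f(x):=\sum_{i=1}^nx_i(1-x_i)+\bigl(t+\tfrac12\bigr)\prod_{i=1}^n(3x_i^2-2x_i^3).
\]
On binary points $f$ vanishes, except that $f(\one)=t+\frac12=M$. The product has zero gradient at every binary point. Hence, for binary $x$ and $y$,
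\[
\nabla f(y)=\one-2y,\qquad h_f(x,y)=f(y)+\norm{x-y}^2 .
\]
Thus $(\one,M)$ is feasible for $(\mathrm{LP}_X)$. Every feasible pair has $\theta\le h_f(x,x)\le M$, so Condition~\ref{con} holds.

If some $x\in S$ is not among $x^0,\ldots,x^{l-1}$, then $(x,t+1)$ satisfies all current cuts. In that case $\theta^l>M\ge\mathrm{LB}_l$ and the algorithm continues. It therefore visits all of $S$ before its last iteration, and the bound in Theorem~\ref{main}(iii) is attained. Every iterate other than $\one$ has $\delta_k=(t+\frac12)/\sqrt n>\sqrt N$. The number $T$ of $N$-deep iterations thus satisfies
\[
2^{\,n-bN\log_2(eb)}-1\ \le\ T\ \le\ b\,2^{\,n-bN}.
\]
We do not determine whether the factor $\log_2(eb)$ can be removed by a different example.

\begin{thebibliography}{99}
\small
\bibitem{AMST} S. Artstein, V. Milman, S. Szarek and N. Tomczak-Jaegermann, On convexified packing and entropy duality, \emph{Geom. Funct. Anal.} 14 (2004), 1134--1141.
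\bibitem{BGT} R. G. Bland, D. Goldfarb and M. J. Todd, The ellipsoid method: a survey, \emph{Oper. Res.} 29 (1981), 1039--1091.
\bibitem{BD} H. T. Bui and A. De Marchi, Cutting plane methods with gradient-based heuristics, arXiv:2511.00520, 2025.
\bibitem{BLL} H. T. Bui, Q. Lin and R. Loxton, Cutting plane algorithms for nonlinear binary optimization, arXiv preprint, March 2022.
\bibitem{BLL25} H. T. Bui, R. Loxton and Q. Lin, On cutting plane algorithms for nonlinear binary optimization, \emph{SIAM J. Optim.} 35 (2025), 1364--1392.
\bibitem{CG} E. W. Cheney and A. A. Goldstein, Newton's method for convex programming and Tchebycheff approximation, \emph{Numer. Math.} 1 (1959), 253--268.
\bibitem{DG} M. A. Duran and I. E. Grossmann, An outer-approximation algorithm for a class of mixed-integer nonlinear programs, \emph{Math. Program.} 36 (1986), 307--339.
\bibitem{FL} R. Fletcher and S. Leyffer, Solving mixed integer nonlinear programs by outer approximation, \emph{Math. Program.} 66 (1994), 327--349.
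\bibitem{Gilbert} E. N. Gilbert, A comparison of signalling alphabets, \emph{Bell System Tech. J.} 31 (1952), 504--522.
\bibitem{HBO} H. Hijazi, P. Bonami and A. Ouorou, An outer-inner approximation for separable mixed-integer nonlinear programs, \emph{INFORMS J. Comput.} 26 (2014), 31--44.
\bibitem{Joshi} D. D. Joshi, A note on upper bounds for minimum distance codes, \emph{Information and Control} 1 (1958), 289--295.
\bibitem{Kelley} J. E. Kelley, Jr., The cutting-plane method for solving convex programs, \emph{J. Soc. Indust. Appl. Math.} 8 (1960), 703--712.
\bibitem{Singleton} R. C. Singleton, Maximum distance $q$-nary codes, \emph{IEEE Trans. Inform. Theory} 10 (1964), 116--118.
\bibitem{WP} T. Westerlund and F. Pettersson, An extended cutting plane method for solving convex MINLP problems, \emph{Comput. Chem. Eng.} 19 (1995), 131--136.
\end{thebibliography}

\end{document}
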